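# RESIDUAL PATHS AND SHARED CALLS ALONG AN INVARIANT CELL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time-conditioned network that imitates a residual stack is fed its own output, so each call inherits the errors of earlier calls. Anonymous (2026) proved that one such network can still reproduce every prefix of a regular Euler stack at the optimal description length $\widetilde\Theta(\varepsilon^{-\max\{d/s,(1+d/s)/2\}})$. The known proofs construct an exactly invertible approximate path and compile two nested inverse iterations. We give a simpler proof of the full theorem, including its storage, depth, arithmetic and activation claims. We approximate the prefix maps and their inverses separately, in the uniform norm only, and place a monotone staircase between them. The staircase keeps the recovered initial point in one closed grid cell for any number of calls. The approximations need not be invertible, and the network contains no fixed-point iteration or multiplication circuit.

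## 1 INTRODUCTION

A residual stack can use a new rule at every layer. A shared network has one rule, and must work out from the current state and time how to continue. With $L$ steps of length $h=1/L$, the two computations are

$$x_{k+1}=x_k+hf(x_k,kh),\qquad y_{k+1}=y_k+hg(y_k,kh),\qquad x_0=y_0=a. \tag{1}$$

The field $f$ is the teacher and the network $g$ is the evaluator. Theorem 1 of Anonymous (2026) determines, up to logarithms, how many bits $g$ needs to keep $y_k$ within $\varepsilon$ of $x_k$ for all inputs and depths.

**Where is the difficulty?** A natural evaluator recovers the initial point from $y_k$ and sends it forward to the next time. At the optimal budget, the stored maps have errors of order $\varepsilon$. Repeating the round trip could therefore produce a drift of order $L\varepsilon$. The original proof prevents this by making consecutive forward and backward maps cancel almost exactly. Most of its work goes into keeping the stored maps invertible and computing their inverses inside the network.

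This raises a question: *can drift be prevented when the forward and backward approximations do not cancel?*

**The argument given here.** The recovered initial point may move, provided that it stays in a small grid cell containing $a$. A nondecreasing staircase, flat near each grid value, sends a neighborhood of every closed cell into that cell. Applying it once per call removes any outward error before the next call adds to it. Uniform approximations of the prefix maps and their inverses are then sufficient, and one construction supplies both.

The closest earlier work is Guo (2027), which presents the invertible construction more briefly and states a code length independent of $L$. We obtain that form of the bound too. We retain from these papers the storage of transports over dyadic intervals and the bump packings. Continuous rounding is a known device for correcting analog simulations of discrete machines (Branicky, 1995; Graça et al., 2005). Our contribution is its use to confine a continuum of initial states, which makes the invertible construction unnecessary. Appendix A contains the complete proof, and Appendix B gives further attribution.

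## 2 A PATH AND THE COST OF REPRODUCING IT

Fix $d\ge1$ and $s\in\{1,2\}$, and put $K=[-1,1]^d$. Vector norms are Euclidean, and $\|\cdot\|_\infty$ is the supremum over $\mathbb R^d$. Constants depend only on $d$. The depth $L\ge2$ is dyadic, meaning a power of two, and the time grid is $\mathbb T=\{0,h,\dots,1\}$.

**Teachers.** Write $[v]_1=\operatorname{Lip}(v)$ and $[v]_2=\operatorname{Lip}(Dv)$. The class $\mathcal F_{d,s}$ consists of fields $f_t=f(\cdot,t):\mathbb R^d\to\mathbb R^d$, $0\le t\le1$, that vanish outside $K$ and satisfy

$$\|f_t\|_\infty\le1,\qquad [f_t]_1\le1,\qquad [f_t]_s\le1,\qquad \|f_t-f_u\|_\infty\le|t-u|.$$

For grid times $t\le u$, the *transport* $T_{t,u}$ applies the steps $\mathrm{id}+hf_r$ for $r=t,t+h,\dots,u-h$ in order. The *prefix maps* are $\Phi_t=T_{0,t}$. An evaluator is *$\varepsilon$-accurate* if its execution in (1) satisfies

$$\|y_k-\Phi_{kh}(a)\|\le\varepsilon\qquad(a\in K,\ 0\le k\le L).$$

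Its only inputs are the current state and time.

**Networks.** A network is a finite directed acyclic graph. Each non-input node computes an affine function of its predecessors and may then apply the activation. The activation is either ReLU, $\sigma(z)=\sigma_1(z)=\max(z,0)$, or squared ReLU, $\sigma_2=\sigma^2$. Size counts nodes and edges, and depth is the length of a longest path. A *serialization* lists the whole graph and every occurrence of every coefficient.

**Description lengths.** An encoder and a decoder are fixed from $(d,s,\varepsilon,L)$, before $f$ is seen. The encoder turns $f$ into a binary string, from which the decoder must produce an $\varepsilon$-accurate evaluator. Let $B_{\rm all}(\varepsilon,L)$ be the least achievable worst-case string length over $\mathcal F_{d,s}$. Define $B_{\rm shared}(\varepsilon,L)$ in the same way, with the evaluator required to be one network used at all $L$ steps.

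## 3 THE PATH RATE AND ITS SHARED REALIZATION

For $s=2$, the cost has power $\varepsilon^{-1}$ in the plane and $\varepsilon^{-3/4}$ on the line. To state the general result, put

$$\beta=\max\Big\{\frac ds,\frac{1+d/s}{2}\Big\},\qquad \ell=\log_2\frac1\varepsilon,\qquad \Lambda=\log_2\frac L\varepsilon .$$

**Theorem 1** (Path rate with counted execution)**.** *There are $\varepsilon_d,c_d,C_d>0$ such that, for $0<\varepsilon\le\varepsilon_d$ and dyadic $L\ge\varepsilon^{-1/2}$,*

$$c_d\,\varepsilon^{-\beta}\le B_{\rm all}(\varepsilon,L)\le B_{\rm shared}(\varepsilon,L)\le C_d\,\varepsilon^{-\beta}\ell^{\beta+2}. \tag{2}$$

*(a) For both values of $s$, the upper bound is attained with either activation. The network has size at most $S=C_d\varepsilon^{-\beta}\ell^{\beta+1}$, depth $O(\ell)$, and a serialization of $O(S\Lambda^2)$ bits, clock included. It remains $\varepsilon$-accurate in fixed-point arithmetic, where each of its $L$ calls takes $O(S)$ operations on words of $O(\Lambda^2)$ bits.*

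*(b) The lower bound holds on a finite family of teachers whose frozen-time fields $f_t$ are finite $\sigma_s$ networks. For $s=2$, no non-affine finite ReLU network is an admissible frozen-time field.*

This is Theorem 1 of Anonymous (2026) with its logarithmic factors made explicit.

**Why two powers appear.** A transport of duration $\Delta$, or its inverse, is described to accuracy $\eta$ by about $(\Delta/\eta)^{d/s}$ numbers. There are $1/\Delta$ dyadic intervals of that length. Below $\Delta=\sqrt\eta$, the field can be frozen in time, so no further time samples are needed. The most expensive scale is therefore $\Delta=1$ or $\Delta=\sqrt\eta$. These give the two terms in $\beta$.

**What the network computes.** Composing the stored transports gives networks $P_t^+\approx\Phi_t$ and $P_t^-\approx\Phi_t^{-1}$. The evaluator is

$$g(y,t)=\frac{P^+_{t+h}\big(\pi(P^-_t(y))\big)-y}{h}, \tag{3}$$

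where $\pi$ is the staircase defined next.

## 4 WHY DO THE ERRORS NOT ACCUMULATE?

Let $\gamma\le1$ be a power of two. For $z\in[-2,2]$, set

$$\pi(z)=z+\operatorname{dist}(z-\gamma/4,\ \gamma\mathbb Z)-\gamma/4. \tag{4}$$

Its values outside $[-2,2]$ may be arbitrary. The distance function is 1-Lipschitz, so $\pi$ is nondecreasing on $[-2,2]$. Substitution shows that $\pi(z)=n\gamma$ there whenever $n\in\mathbb Z$ and $|z-n\gamma|\le\gamma/4$.

Apply $\pi$ to vectors coordinatewise. For every closed cell $Q=\prod_i[n_i\gamma,(n_i+1)\gamma]\subset K$, these two properties give

$$\operatorname{dist}(z,Q)\le\gamma/4\quad\Longrightarrow\quad\pi(z)\in Q. \tag{5}$$

**Proposition 1** (Confinement to a cell)**.** *Let $f\in\mathcal F_{d,s}$, and let $P_t^\pm$ be any maps with $\|P_t^\pm-\Phi_t^{\pm1}\|_\infty\le\gamma/64$ for $t\in\mathbb T$. Take grid times $t_0=0,t_1,t_2,\dots$ and states satisfying*

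$$y_0=a\in K,\qquad \big\|y_{k+1}-P^+_{t_{k+1}}\big(\pi(P^-_{t_k}(y_k))\big)\big\|\le\gamma/64 .$$

*Then $\|y_k-\Phi_{t_k}(a)\|\le5\sqrt d\,\gamma$ for every $k$.*

**A scalar example.** Take $f=0$, $P^-_t(y)=y$ and $P^+_t(y)=y+\gamma/64$. Without the staircase, the state gains $\gamma/64$ at every call. With it, the state may slide toward either end of its cell, but the flat piece at that end stops it. Inputs on the sloping pieces need no separate treatment, since (5) covers them too. The general proof is the short induction in Appendix A.3.

## 5 WHAT THE PROOF SHOWS ABOUT SHARED EXECUTION

Uniform approximation in both directions is enough to execute a path. The table compares the resulting argument with those of Anonymous (2026) and Guo (2027).

| Task | Earlier proofs | This proof |
|---|---|---|
| Approximate a transport | Uniform error and a Lipschitz bound after quantization | Uniform error, in both directions |
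| Relate neighboring times | Macroblocks, a contraction bound for adjacent anchors, an invertible interpolation | Not needed |
| Evaluate inverses | Two nested iterations with error budgets | The forward construction in reverse order |
| Form scalar products | Approximate multiplication circuits | Not needed |
| Control drift | Cancellation, allowing $O(\varepsilon/L)$ error per update | Implication (5), allowing a fixed multiple of $\varepsilon$ |

The earlier construction also has properties that Theorem 1 does not assert. Its approximate path is invertible, its velocities are bounded, and the same weights serve several step lengths. We do not obtain these. Our evaluator has the step length built in, and along an execution we bound its output only by $1+2L\varepsilon$.

The same *code* does support fewer calls. Replace the two occurrences of $h$ in (3) by a power of two $H\in[h,1]$, and take steps of length $H$. Proposition 1 still gives error at most $\varepsilon$ at the executed times. By Lemma 1 below, a teacher trajectory is within $2H^2$ of an affine function on each coarse interval, hence within $4H^2$ of its chord. Linear readout thus has error at most $\varepsilon+4H^2$ at every prefix, which is $O(\varepsilon)$ with $O(\varepsilon^{-1/2})$ calls.

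## REPRODUCIBILITY STATEMENT

There are no experiments. Appendix A uses only calculus and the contraction principle, and assumes no result from the cited papers.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been formally verified.

## A PROOF OF THE PATH THEOREM

Sections A.1–A.3 construct the ReLU evaluator. Section A.4 proves the lower bound, and Section A.5 treats activations and rounding. The middle inequality in (2) holds by definition.

### A.1 EXACT TRANSPORTS IN BOTH DIRECTIONS

**Lemma 1** (Transport bounds)**.** *Let $t\le u$ be grid times and $\Delta=u-t$. Then $T_{t,u}$ is a bijection, and both it and its inverse are 4-Lipschitz. The displacements $U^\pm_{t,u}=T_{t,u}^{\pm1}-\mathrm{id}$ vanish outside $K$ and satisfy*

$$\|U^\pm_{t,u}\|_\infty\le\Delta,\qquad [U^\pm_{t,u}]_s\le128\Delta,\qquad \|U^\pm_{t,u}\mp\Delta f_t\|_\infty\le2\Delta^2. \tag{6}$$

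*Proof.* Each step $E_r=\mathrm{id}+hf_r$ fixes the points outside $K$ and is a bijection by the contraction principle. Both $E_r$ and $E_r^{-1}$ are $(1-h)^{-1}$-Lipschitz, and $(1-h)^{-L}\le4$. This proves the claims preceding (6).

Summing the increments over grid times $t\le r<u$ gives

$$U^+_{t,u}(x)=h\sum_r f_r\big(T_{t,r}(x)\big),\qquad U^-_{t,u}(x)=-h\sum_r f_r\big(T_{r,u}^{-1}(x)\big).$$

Hence $\|U^\pm_{t,u}\|_\infty\le\Delta$ and $[U^\pm_{t,u}]_1\le4\Delta$. The first bound, applied to subintervals, puts every argument of $f_r$ within $\Delta$ of $x$. Each value of $f_r$ in the sums is therefore within $2\Delta$ of $f_t(x)$, which gives the last bound in (6).

For $s=2$, we have $[E_r]_2\le h$. The identities $D(E_r^{-1})=(DE_r)^{-1}\circ E_r^{-1}$ and $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ give $[E_r^{-1}]_2\le(1-h)^{-3}h\le8h$. The Jacobian of $T_{t,u}^{\pm1}$ is a product of $\Delta/h$ one-step Jacobians. Compare its values at $x$ and $x'$ one factor at a time. That factor changes by at most $8h\cdot4\|x-x'\|$, and the norms of the other factors have product at most 4. The total change is at most $128\Delta\|x-x'\|$. ∎

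### A.2 COST OF THE PREFIX MAPS AND THEIR INVERSES

Define the nonnegative function

$$\kappa(x)=\max(0,x_1,\dots,x_d)+\max(0,-x_1,\dots,-x_d).$$

It is a ReLU network of constant size, because $\max(a,b)=a+\sigma(b-a)$.

**Lemma 2** (Interpolation)**.** *Let $\rho,\eta>0$, and let $v:\mathbb R^d\to\mathbb R^d$ vanish outside $K$. For $n\in\mathbb Z^d$ with $\rho n\in K$, let $c_n$ be a point of $\eta\mathbb Z^d$ nearest to $v(\rho n)$. Then, for all $x\in\mathbb R^d$,*

$$\Big\|v(x)-\sum_n c_n\,\sigma\big(1-\kappa(x/\rho-n)\big)\Big\|\le d\big([v]_s\rho^s+\eta\big).$$

*Proof.* Take $\theta$ uniform on $[0,1)$ and put $\xi=\rho\lfloor x/\rho+\theta\mathbf 1\rfloor$, with the floor taken coordinatewise. Then $\mathbb E\xi=x$ and $\|\xi-x\|\le\sqrt d\rho$. With $z=x/\rho-n$, the event $\xi=\rho n$ is

$$\max(0,-z_1,\dots,-z_d)\le\theta<1-\max(0,z_1,\dots,z_d),$$

which has probability $\sigma(1-\kappa(z))$. The sum in the lemma is thus within $\sqrt d\,\eta$ of $\mathbb Ev(\xi)$. For $s=1$, apply the Lipschitz bound. For $s=2$, expand $v$ at $x$: the linear term has mean zero, and the remainder is at most $d[v]_2\rho^2/2$. ∎

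**Lemma 3** (Prefix networks)**.** *Let $m\ge1$ be an integer and $\eta=4^{-m}$. For each $f\in\mathcal F_{d,s}$ there are ReLU networks $(x,t)\mapsto P_t^\pm(x)$, of size $O(m\eta^{-\beta})$ and depth $O(m)$, such that*

$$\|P^\pm_t-\Phi_t^{\pm1}\|_\infty\le C_1m\eta\qquad(t\in\mathbb T). \tag{7}$$

*Their graphs do not depend on $f$. All coefficients are dyadic rationals with $O(m+\log L)$ bits, and those depending on $f$ lie in $\eta\mathbb Z\cap[-1,1]$.*

*Proof.* **Clock.** Put $J=\min(2m,\log_2L)$. Write the terminating binary expansion $t=\sum_{j\ge0}b_j2^{-j}$, and let $\tau_j=\sum_{i<j}b_i2^{-i}$. Starting from $\tau_0=0$, the network computes these numbers for $0\le j\le J$ by

$$z_j=L(t-\tau_j-2^{-j}),\qquad b_j=\sigma(z_j+1)-\sigma(z_j),\qquad \tau_{j+1}=\tau_j+2^{-j}b_j.$$

This is exact because $z_j$ is an integer. The map $\Phi_t$ applies the factors $T_{\tau_j,\tau_{j+1}}$ for $j=0,\dots,J$, followed by a last factor $T_{\tau_{J+1},t}$ of duration less than $\eta$.

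**One stage per digit.** Fix $j\le J$, and put $\Delta=2^{-j}$ and $i=\min(j,m)$. For each of the $2^i$ times $\tau\in2^{-i}\mathbb Z\cap[0,1)$, define

$$v^\pm_{j,\tau}=\begin{cases}U^\pm_{\tau,\tau+\Delta},&j\le m,\\ \pm\Delta f_\tau,&j>m.\end{cases}$$

If $b_j=1$, then $\tau_i$ is one of these times, and

$$\|v^\pm_{j,\tau_i}-U^\pm_{\tau_j,\tau_{j+1}}\|_\infty\le2\eta. \tag{8}$$

Indeed, the difference is zero for $j\le m$. For $j>m$, (6) and the time-Lipschitz condition bound it by $2\Delta^2+\Delta(\tau_j-\tau_m)$, where $\Delta\le2^{-m-1}$ and $\tau_j-\tau_m\le2^{1-m}$.

Let $\rho_j$ be the largest power of two with $\rho_j^s\le2^j\eta$, so that $\eta\le\rho_j\le1$. Since $[v^\pm_{j,\tau}]_s\le128\Delta$, Lemma 2 with mesh $\rho_j$ approximates $v^\pm_{j,\tau}$ within $129d\eta$. Call its coefficients $c^\pm_{j,\tau,n}$, and set

$$A_j^\pm(x)=x+\sum_{\tau,n}c^\pm_{j,\tau,n}\,\sigma\Big(b_j-\kappa(x/\rho_j-n)-2^m|\tau_i-\tau|\Big). \tag{9}$$

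If $b_j=0$, every summand vanishes. If $b_j=1$, only the summands with $\tau=\tau_i$ can be nonzero, and they form the interpolant of $v^\pm_{j,\tau_i}$. In both cases, by (8),

$$\|A_j^\pm-T^{\pm1}_{\tau_j,\tau_{j+1}}\|_\infty\le131d\eta.$$

**Composition.** Define

$$P_t^+=A_J^+\circ\dots\circ A_0^+,\qquad P_t^-=A_0^-\circ\dots\circ A_J^-.$$

Here the last factor of $\Phi_t$, or its inverse, has been replaced by the identity, with error at most $\eta$. For Lipschitz maps $F_k$ and arbitrary maps $\widehat F_k$, replacing one factor at a time gives

$$\|\widehat F_p\circ\dots\circ\widehat F_1-F_p\circ\dots\circ F_1\|_\infty\le\sum_k\operatorname{Lip}(F_p\circ\dots\circ F_{k+1})\,\|\widehat F_k-F_k\|_\infty.$$

In our case each composition on the right is an exact transport or its inverse, so it is 4-Lipschitz. There are at most $2m+2$ factors, and (7) follows.

**Count.** Stage (9) has constant depth, and each summand has constant size. The number of summands is at most

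$$C\,2^{\min(j,m)}(2^j\eta)^{-d/s}.$$

This expression is geometric in $j$ up to $m$ and decreases afterward. Its maximum is therefore at $j=0$ or $j=m$, where it equals $C\eta^{-d/s}$ or $C\eta^{-(1+d/s)/2}$. The $O(m)$ stages and the clock have the stated size and depth. Only the coefficients $c^\pm_{j,\tau,n}$ depend on $f$, and their entries lie in $[-1,1]$ because $\|v^\pm_{j,\tau}\|_\infty\le1$. The bit lengths can be read from the displayed formulas. ∎

### A.3 FROM AN INVARIANT CELL TO ONE EVALUATOR

*Proof of Proposition 1.* Choose a closed cell $Q\subset K$ containing $a$. We show by induction that

$$\operatorname{dist}\big(y_k,\Phi_{t_k}(Q)\big)\le\gamma/32. \tag{10}$$

For $k=0$ the distance is zero. Suppose (10) holds at $k$. Since $\Phi_{t_k}^{-1}$ is 4-Lipschitz,

$$\operatorname{dist}\big(P^-_{t_k}(y_k),Q\big)\le4\gamma/32+\gamma/64<\gamma/4.$$

By (5), the point $a'=\pi(P^-_{t_k}(y_k))$ belongs to $Q$. The state $y_{k+1}$ is within $\gamma/64+\gamma/64$ of $\Phi_{t_{k+1}}(a')$, which proves (10) at $k+1$.

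Finally, $\Phi_{t_k}(Q)$ contains $\Phi_{t_k}(a)$ and has diameter at most $4\sqrt d\,\gamma$. Adding (10) gives the claim. ∎

**The staircase as a network.** Put $r_\alpha(z)=\operatorname{dist}(z,\alpha\mathbb Z)$. On $[-4,4]$ we have $r_8(z)=\sigma(z)+\sigma(-z)$. For every $\alpha>0$,

$$r_\alpha=\min(r_{2\alpha},\alpha-r_{2\alpha})=r_{2\alpha}-2\sigma(r_{2\alpha}-\alpha/2).$$

Halving $\alpha$ down to $\gamma$ realizes (4) on $[-2,2]$ with size and depth $O(\log(2/\gamma))$.

**The evaluator.** Let $\gamma$ be the largest power of two not exceeding $\varepsilon/(5\sqrt d)$. Let $m$ be the least positive integer with $C_1m4^{-m}\le\gamma/64$. Then $m=O(\ell)$ and $1/\eta=O(\ell/\varepsilon)$.

Define $g$ by (3), using the networks of Lemma 3. Its Euler update is exactly $y\mapsto P^+_{t+h}(\pi(P_t^-(y)))$. Proposition 1 with $t_k=kh$ shows that $g$ is $\varepsilon$-accurate.

**Resources.** The network has depth $O(\ell)$ and size $O(m\eta^{-\beta})$, which is at most $S$ for a suitable $C_d$. Its graph is fixed before $f$ is seen. The encoder lists the target-dependent coefficients in a fixed order, using $O(\ell)$ bits for each. This proves the upper bound in (2).

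Every coefficient and node index has $O(\Lambda)$ bits, so a full serialization takes $O(S\Lambda)$ bits. A call evaluates each node and edge once, in $O(S)$ operations.

### A.4 ONE PACKING FOR BOTH LOWER BOUNDS

Let $w\le1$ and $N\ge1$ be powers of two with $N\le w^{-s}$ and $2N\le L$. Tile $K$ by $w^{-d}$ cubes of side $2w$, with centers $a_i$. Put

$$\chi(x)=\sigma_s\Big(1-\sum_{p=1}^d|x_p|^s\Big),\qquad \psi(u)=\sigma\big(\min(u,1-u)\big).$$

For each array of bits $\omega_{ik}\in\{0,1\}$, define

$$f^\omega(x,t)=c\,w^s\sum_i\sum_{k=0}^{N-1}\omega_{ik}\,\chi\Big(\frac{x-a_i}{w}\Big)\psi(Nt-k)\,e_1. \tag{11}$$

The bump $\chi$ is supported in $K$, takes values in $[0,1]$, and has finite $[\chi]_1$ and $[\chi]_s$. The supports of the summands have disjoint interiors. Thus $\|f^\omega_t\|_\infty$, $[f^\omega_t]_1$ and $[f^\omega_t]_s$ are $O(c)$, and the time-Lipschitz constant is at most $cw^sN\le c$. Fix $c\le1/2$, depending only on $d$, so that all these fields belong to $\mathcal F_{d,s}$.

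The trajectory from $a_i$ moves along $e_1$ by at most $cw^s\le w/2$. It therefore stays in its cube, at points where the bump is at least $1/2$.

Given $\omega\ne\omega'$, choose a cube $i$ where they differ, and let $k$ be the first index with $\omega_{ik}\ne\omega'_{ik}$. The two trajectories from $a_i$ agree at time $k/N$. Until time $(k+1)/N$, one is at rest and the other advances by at least

$$\frac{cw^s}{2}\,h\sum_{t\in\mathbb T}\psi(Nt-k)=\frac{cw^s}{8N}.$$

The Riemann sum equals the integral because all three corners of the tent are grid times.

If $cw^s>16N\varepsilon$, no evaluator is $\varepsilon$-accurate for two of these teachers. They require $2^{Nw^{-d}}$ distinct strings, so $B_{\rm all}\ge Nw^{-d}$. We make two choices, both giving $w\le1$ when $\varepsilon<c/16$.

- Take the least power of two $w$ with $cw^s>16\varepsilon$, and $N=1$. Then $Nw^{-d}\ge c_d\varepsilon^{-d/s}$.
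- Take the least power of two $w$ with $cw^{2s}>16\varepsilon$, and $N=w^{-s}$. Then $Nw^{-d}\ge c_d\varepsilon^{-(1+d/s)/2}$.

In both cases $2N\le\varepsilon^{-1/2}\le L$. This proves the lower bound in (2).

### A.5 ACTIVATIONS AND FINITE PRECISION

**The lower family.** Since $|z|^s=\sigma_s(z)+\sigma_s(-z)$, each frozen-time field in (11) is a finite $\sigma_s$ network. A finite ReLU network has finitely many affine pieces. If it is continuously differentiable on $\mathbb R^d$, its Jacobian is continuous with finite range, hence constant. This proves part (b).

**Perturbing the evaluator.** Let $D_0=O(\ell)$ be the depth of $g$. At each node, the absolute values of the incoming weights and bias sum to at most some $W\le(L/\varepsilon)^C$. Suppose that every node, including each state input, makes an additional error of at most $\mu$. Since ReLU is 1-Lipschitz, induction on depth bounds the error in each output coordinate by $(W+1)^{D_0}\mu$, for all inputs.

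Choose $\mu=2^{-p}$ with $p=O(\Lambda^2)$ so that the output error has norm at most $\gamma/128$. Allow a further error of $\gamma/128$ in the outer Euler update. As $h\le1$, Proposition 1 applies, and the perturbed execution is $\varepsilon$-accurate. We use this estimate twice.

**Squared ReLU.** Replace every ReLU by

$$q(z)=\frac{\sigma_2(z+\mu)-\sigma_2(z-\mu)}{4\mu}.$$

Direct calculation gives $q(z)-\sigma(z)=\sigma_2(\mu-|z|)/(4\mu)\in[0,\mu/4]$. The resulting $\sigma_2$ network is therefore $\varepsilon$-accurate. It uses the same code, and its size and depth grow by constant factors. Its coefficients have $O(\Lambda^2)$ bits, so its serialization takes $O(S\Lambda^2)$ bits.

**Fixed-point arithmetic.** At each node of the original graph, compute the affine form and any activation $\sigma$ or $q$ exactly from the stored predecessor values. Then round to the nearest multiple of $\mu$. Round the state inputs and outer updates in the same way. The error per node is at most $\mu/4+\mu/2$, so the execution is again $\varepsilon$-accurate.

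In particular, its states are bounded by a constant. Induction on depth then bounds all stored values by $C(W+1)^{D_0}$. These values, and the intermediate results within a node, fit in $O(\Lambda^2)$ bits. This proves part (a) and completes the proof of Theorem 1. ∎

## B RELATED WORK AND ATTRIBUTION

The problem and the theorem are due to Anonymous (2026), and the $L$-independent code length appears in Guo (2027). From their argument we take the forward transport estimates, the dyadic storage scheme and its count, the replacement $q$ for ReLU, and the layerwise treatment of precision. Section A.4 merges their two packings and uses a bump for which activation matching is immediate. All of these steps are proved again above. The new steps are Proposition 1 and the evaluator (3), which let us store inverse transports directly and treat every time digit by the single formula (9).

**Rounding in dynamical systems.** Branicky (1995) and Graça et al. (2005) use continuous maps that pull perturbed states toward integers. Bournez (2026, Lemma 17) records the corresponding principle for exact rounding of an integer orbit. In those settings the intended orbit lies on a lattice. Here the input is arbitrary, and no continuous map can send all inputs to nearby lattice points. We therefore preserve membership in a closed cell, which follows from monotonicity.

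**Flow maps and network tools.** Composing interpolated short-time flow maps is an established numerical method (Ying & Candès, 2006; Hlawatsch et al., 2011). Stelter et al. (2026) pass between two times through a common reference time, as (3) does through time zero. The functions in Lemma 2 are the standard simplicial hats, whose ReLU realizations appear in He et al. (2018) and Yarotsky (2018). Their description by one random threshold is familiar from the Lovász extension (Lovász, 1983). The clock is a form of bit extraction (Bartlett et al., 1998), and the staircase circuit uses the repeated folding of Telgarsky (2016).
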